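# Recursive Feasibility in Network-Realised Model Predictive Control: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sperilă, Iovine, Olaru and Panciatici state that their two-layer controller for linear networks is recursively feasible and respects its constraints, provided that it starts in an admissible state and that one set inclusion holds for each area and prediction step. This statement cannot be proved in full, since it fails for a two-area network with horizon two. Keeping their design sets and their assumption on the initial state, we give a short proof of three facts. The statement is true for horizon one. Under the original hypotheses, its guarantees hold for all horizons if an area whose problem is infeasible may fall back to horizon one. Finally, the unmodified controller remains feasible from every admissible initial state if and only if a joint version of the inclusions holds.

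*Key words:* Distributed control; model predictive control; recursive feasibility; set invariance.

## 1 Introduction

### 1.1 Setting and Context

The architecture of [1,2] regulates a network through distributed dynamical controllers in Network Realisation Function (NRF) form. A second layer, based upon Model Predictive Control (MPC), adds bounded corrections in order to enforce constraints. Its central guarantee is Theorem 6.1 of [1], which asserts recursive feasibility and constraint satisfaction.

Such guarantees rest on robust control invariance [3,4] and on constraint tightening [5]. Necessary and sufficient conditions for robust feasibility appear in [6] and, in terms of one-step disturbance effects, in [7]. Feasibility is enforced through the first predicted state in [8], while [9] gives tests that detect its loss.

### 1.2 Motivation

The argument in [1] is the only one that we know of for this theorem. It starts from a transfer-matrix decomposition of the closed loop [2, Theorem 4.1], builds nominal and noise-affected prediction models, and passes through two auxiliary propositions.

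The argument also exchanges two quantifiers. The hypothesis provides, for each prediction step, a command sequence that meets the constraint of that step. Feasibility requires one sequence that meets all of them.

### 1.3 Scope of Work

We keep the full model of [1], with controllers of arbitrary order, coupled areas, limited communication, disturbance and measurement noise. The architecture and the design sets are due to [1], as is the observation that feasible commands preserve the constraints for one step. We prove that observation directly, without invoking the propositions of [1] or the theorem of [2].

### 1.4 Contribution

The paper provides:

a) a counterexample to Theorem 6.1 of [1] with horizon two;

b) a short proof under the original hypotheses, covering the original algorithm for horizon one, and all horizons once a one-step fallback is added;

c) the exact condition under which the original algorithm remains feasible from every admissible initial state.

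### 1.5 Paper Structure

Sections 2–4 describe the network, the two layers and the design sets. Section 5 states the results, Section 6 works out the counterexample and Section 7 concludes. Appendix A matches our notation with that of [1], and Appendix B proves the main result.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\{1:N\}$ for $\{1,\dots,N\}$ and $(a,b)$ for the vector obtained by stacking $a$ and $b$. The Minkowski sum is $\oplus$, the Pontryagin difference is $\ominus$, and $M\mathcal Z$ is the image of a set $\mathcal Z$ under a matrix $M$. All design and disturbance sets are non-empty. They need not be convex or compact.

### 2.2 Distributed Networks

For $k\ge k_0$, the network obeys

$$x[k+1]=Ax[k]+B_uu[k]+B_dd[k],\qquad u=u_f+u_{s2}+\beta_{s2}.\tag{1}$$

Here $u_f$ is the first layer's command, $u_{s2}$ is a second-layer command, and $d,\beta_{s2}$ are disturbances.

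States and inputs are partitioned into $N$ areas, and a subscript $i$ selects the block of area $i$. This area owns the inputs indexed by $\mathcal A_{ui}$ and receives information from the areas in $\mathcal N_i\ni i$. The constraints are $x\in\mathcal X=\prod_i\mathcal X_i$ and $u\in\mathcal U=\prod_i\mathcal U_i$.

## 3 The Control Architecture

### 3.1 The First Layer

The $\ell$-th entry of $u_f$ is the first state $w_{\ell1}$ of the system

$$w_{\ell j}[k+1]=-a_{j\ell}w_{\ell1}[k]+w_{\ell,j+1}[k]+K_{j\ell}\,r[k],\qquad j\in\{1:n_\ell\},\tag{2}$$

where $w_{\ell,n_\ell+1}:=0$ and

$$r:=(u_f+\beta_f,\ x+\zeta+u_{s1}+\beta_{s1}).$$

The signal $u_{s1}$ is the other second-layer command, and $\zeta,\beta_f,\beta_{s1}$ are disturbances. Each disturbance ranges over a prescribed set, and $\mathcal D_s$ denotes the resulting range of $d_s:=(\zeta+\beta_{s1},\beta_{s2},\beta_f,d)$.

Put $s:=(x,w)$, $v_i:=(u_{s1i},u_{s2i})$ and $y_i:=(x_i,u_{fi})$. Then (1)–(2) form a single linear system with constant matrices,

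$$s[k+1]=\mathsf As[k]+\sum_{m=1}^N\mathsf B_mv_m[k]+\mathsf Ed_s[k],\qquad y_i=\mathsf C_is.\tag{3}$$

The coordinates of $s$ are exactly those of $y_1,\dots,y_N$, together with the $w_{\ell j}$ for $j\ge2$.

### 3.2 The Second Layer

The state is measured as $\tilde s=s+\nu$, with $\nu\in\mathcal V$. Area $i$ knows $\Pi_i\tilde s$, where $\Pi_i$ sets to zero the coordinates of all areas outside $\mathcal N_i$. It predicts $y_i$ by running (3) with all unknown terms set to zero:

$$\hat y_{it}:=M_{it}\tilde s+\sum_{\tau=1}^{t}G_{i\tau}\hat v_{t-\tau},\qquad M_{it}:=\mathsf C_i\mathsf A^t\Pi_i,\quad G_{i\tau}:=\mathsf C_i\mathsf A^{\tau-1}\mathsf B_i.\tag{4}$$

Each area has a command budget $\mathcal U_{si}:=\mathcal U_{s1i}\times\mathcal U_{s2i}$ and target sets $\mathcal P_{it}$, specified in Section 4. A *$T$-plan* for area $i$ is a sequence $(\hat v_0,\dots,\hat v_{T-1})\in\mathcal U_{si}^T$ such that $\hat y_{it}\in\mathcal P_{it}$ for all $t\in\{1:T\}$.

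Given horizons $\rho_i\ge1$, we consider two schemes.

- **Fixed-horizon scheme.** At each instant, every area $i$ selects a $\rho_i$-plan and applies $v_i[k]:=\hat v_0$. This is Algorithm 1 of [1], with constrained horizon $\rho_i$.
- **Fallback scheme.** The same rule is used, except that an area with no $\rho_i$-plan selects a $1$-plan.

A scheme *halts* when some area has nothing to select. In [1], plans are selected by minimising a cost, possibly over an additional unconstrained horizon. Our positive results hold for every selection rule.

## 4 Constraints in the Distributed Setting

### 4.1 First-Layer Commands and States

Let $\mathcal D_i$ be the range of the $i$-th block of $\beta_{s2}$. The sets $\mathcal W_{\ell1}\subseteq\mathbb R$ are chosen so that

$$\Big(\prod_{\ell\in\mathcal A_{ui}}\mathcal W_{\ell1}\Big)\oplus\mathcal U_{s2i}\oplus\mathcal D_i\subseteq\mathcal U_i,\tag{5}$$

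and we put $\mathcal Y_i:=\mathcal X_i\times\prod_{\ell\in\mathcal A_{ui}}\mathcal W_{\ell1}$.

Let $\mathcal R$ contain every value taken by $r$ when $d_s\in\mathcal D_s$ and $y_i\in\mathcal Y_i$, $v_i\in\mathcal U_{si}$ for all $i$. Starting from $\mathcal W_{\ell,n_\ell+1}:=\{0\}$, define backwards

$$\mathcal W_{\ell j}:=(-a_{j\ell})\mathcal W_{\ell1}\oplus\mathcal W_{\ell,j+1}\oplus K_{j\ell}\mathcal R,\qquad 2\le j\le n_\ell.\tag{6}$$

The *admissible states* and their possible measurements form the sets

$$\mathcal S:=\mathcal X\times\prod_\ell\prod_{j=1}^{n_\ell}\mathcal W_{\ell j},\qquad\tilde{\mathcal S}:=\mathcal S\oplus\mathcal V.$$

### 4.2 Uncertainty and Cross-coupling

The terms omitted from (4) are collected in

$$\mathcal E_{it}:=\mathsf C_i\mathsf A^t\big((I-\Pi_i)\tilde{\mathcal S}\oplus(-\mathcal V)\big)\oplus\bigoplus_{\tau=0}^{t-1}\mathsf C_i\mathsf A^\tau\Big(\mathsf E\mathcal D_s\oplus\bigoplus_{m\ne i}\mathsf B_m\mathcal U_{sm}\Big).\tag{7}$$

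The targets $\mathcal P_{it}$ and the free-response enclosures $\Theta_{it}$ are any sets satisfying

$$\mathcal P_{it}\oplus\mathcal E_{it}\subseteq\mathcal Y_i,\qquad M_{it}\tilde{\mathcal S}\subseteq\Theta_{it}.\tag{8}$$

Every design of [1] has this form (see Appendix A).

## 5 Guarantees for the MPC Layer

### 5.1 The Original Statement

Theorem 6.1 of [1] makes two assumptions:

**A1)** $s[k_0]\in\mathcal S$.

**A2)** For all $i\in\{1:N\}$ and $t\in\{1:\rho_i\}$,

$$\Theta_{it}\subseteq\mathcal P_{it}\oplus\bigoplus_{\tau=1}^t(-G_{i\tau}\mathcal U_{si}).\tag{9}$$

It concludes that the fixed-horizon scheme is recursively feasible and that, for all $k\ge k_0$,

$$u[k]\in\mathcal U\quad\text{and}\quad s[k+1]\in\mathcal S.\tag{10}$$

**Proposition 5.1.** *There is a design with $N=2$, $\rho_1=\rho_2=2$ and quadratic costs which satisfies A1) and A2), and for which the fixed-horizon scheme is feasible at $k_0$ but halts at $k_0+1$.*

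**Proof.** See Section 6. ∎

### 5.2 Guaranteeing Recursive Feasibility

Stack the predictions (4) for $t\in\{1:\rho_i\}$ as

$$(\hat y_{i1},\dots,\hat y_{i\rho_i})=\overline M_i\tilde s+\overline G_i(\hat v_0,\dots,\hat v_{\rho_i-1}).$$

**Theorem 5.1.** *Consider the system (1)–(2), with design sets as in Section 4 and arbitrary horizons $\rho_i\ge1$.*

*i) Under A1), both schemes satisfy (10) at every instant $k$ before they halt.*

*ii) Under A1) and A2), of which only the case $t=1$ is needed, the fallback scheme never halts, so that (10) holds for all $k\ge k_0$. If all $\rho_i=1$, the same is true of the fixed-horizon scheme.*

*iii) The fixed-horizon scheme never halts, whatever the initial state in $\mathcal S$, the disturbance and noise in their sets, and the selected plans, if and only if*

$$\overline M_i\tilde{\mathcal S}\subseteq(\mathcal P_{i1}\times\dots\times\mathcal P_{i\rho_i})\oplus(-\overline G_i\,\mathcal U_{si}^{\rho_i}),\qquad\forall\,i\in\{1:N\}.\tag{11}$$

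*In that case, A1) implies (10) for all $k\ge k_0$.*

**Proof.** See Appendix B. ∎

**Remark 5.1.** The fallback scheme departs from the original algorithm only where the latter is undefined, and it needs no extra communication. Shortening the horizon to recover feasibility is a known device; see [10] for a recent use.

**Remark 5.2.** By point iii), no condition weaker than (11) gives the original algorithm these guarantees on all of $\mathcal S$. If $\tilde{\mathcal S}$ is a polytope and the targets and budgets are polyhedra, the right-hand side of (11) is convex. The condition can then be checked offline, with one linear feasibility problem per vertex of $\Pi_i\tilde{\mathcal S}$.

## 6 Numerical Example

This section proves Proposition 5.1. We write $\langle c\rangle:=[-c,c]$.

### 6.1 Network Model and Control Objectives

Take two areas with $\mathcal N_1=\mathcal N_2=\{1,2\}$, and with no disturbance or noise. Using $+$ for the next instant, let

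$$x_1^+=x_2+u_1,\qquad x_2^+=u_2,\qquad u_i=w_i+u_{s2i},\qquad w_i^+=\tfrac12(x_i+u_{s1i}).$$

The first layer has the form (2), with NRF pair $\mathbf\Phi(z)=O$, $\mathbf\Gamma(z)=\frac1{2z}I$. It is stabilising, since the eigenvalues of $\mathsf A$ are $\pm1/\sqrt2$. The constraints are

$$\mathcal X_1=\mathcal X_2=\langle8\rangle,\qquad\mathcal U_1=\langle2\rangle,\qquad\mathcal U_2=\langle11\rangle.$$

### 6.2 Control Architecture Design

Choose the budgets

$$\mathcal U_{s11}=\mathcal U_{s12}=\langle12\rangle,\qquad\mathcal U_{s21}=\langle1\rangle,\qquad\mathcal U_{s22}=\langle7\rangle.$$

The largest sets allowed by (5) are $\mathcal W_{11}=\langle1\rangle$ for $w_1$ and $\mathcal W_{21}=\langle4\rangle$ for $w_2$. Writing an area's own moves as $\hat v_\tau=(p_\tau,q_\tau)$, the predictions are

$$\begin{aligned}
\hat y_{11}&=\big(x_2+w_1+q_0,\ \tfrac12(x_1+p_0)\big),\\
\hat y_{12}&=\big(w_2+\tfrac12(x_1+p_0)+q_1,\ \tfrac12(x_2+w_1+q_0+p_1)\big),\\
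\hat y_{21}&=\big(w_2+q_0,\ \tfrac12(x_2+p_0)\big),\\
\hat y_{22}&=\big(\tfrac12(x_2+p_0)+q_1,\ \tfrac12(w_2+q_0+p_1)\big).
\end{aligned}$$

The only omitted term is the effect of $u_{s22}[k]$ on $x_1[k+2]$. Hence $\mathcal E_{12}=\langle7\rangle\times\{0\}$, and the other three error sets are $\{0\}$. Take the largest targets and the smallest enclosures allowed by (8):

| $(i,t)$ | $\Theta_{it}$ | $\mathcal P_{it}$ | $\bigoplus_{\tau\le t}(-G_{i\tau}\mathcal U_{si})$ |
|---|---|---|---|
| $(1,1)$ | $\langle9\rangle\times\langle4\rangle$ | $\langle8\rangle\times\langle1\rangle$ | $\langle1\rangle\times\langle6\rangle$ |
| $(1,2)$ | $\langle8\rangle\times\langle4.5\rangle$ | $\langle1\rangle\times\langle1\rangle$ | $\langle7\rangle\times\langle6.5\rangle$ |
| $(2,1)$ | $\langle4\rangle\times\langle4\rangle$ | $\langle8\rangle\times\langle4\rangle$ | $\langle7\rangle\times\langle6\rangle$ |
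| $(2,2)$ | $\langle4\rangle\times\langle2\rangle$ | $\langle8\rangle\times\langle4\rangle$ | $\langle13\rangle\times\langle9.5\rangle$ |

These boxes are also the sets produced by the construction of [1] when no approximation is made. In each row, the first box lies in the sum of the other two. Thus A2) holds with $\rho_1=\rho_2=2$.

Let each area minimise $\|\hat v_0\|^2+\|\hat v_1\|^2$.

### 6.3 Scenario and Results

Start from $x_2=8$ and $x_1=w_1=w_2=0$, which satisfies A1). Both problems are feasible at $k_0$:

- For area 1, the moves $p_0=q_0=q_1=0$ and $p_1=-8$ give $\hat y_{11}=(8,0)$ and $\hat y_{12}=(0,0)$.
- For area 2, the zero sequence gives $\hat y_{21}=(0,4)$ and $\hat y_{22}=(4,0)$. It is therefore a plan, and the unique minimiser.

Consequently $w_2[k_0+1]=4$, whichever plan area 1 selects.

At $k_0+1$, a $2$-plan for area 1 must satisfy $q_1\ge-1$. It must also satisfy $\tfrac12(x_1+p_0)\ge-1$, because $\hat y_{11}\in\mathcal P_{11}$. The first entry of $\hat y_{12}$ is then

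$$w_2+\tfrac12(x_1+p_0)+q_1\ \ge\ 4-1-1=2,$$

whereas $\mathcal P_{12}$ requires it to be at most $1$. No such plan exists, which proves Proposition 5.1.

**Remark 6.1.** The platoon example of [1] uses horizon one, so this defect does not affect it.

## 7 Conclusions

Constraint satisfaction in the architecture of [1] follows from one step of the closed-loop state equation. Since the state stays in $\mathcal S$, feasibility reduces to a static question about the measurements in $\tilde{\mathcal S}$. The inclusions (9) settle that question for horizon one, but not in general. Longer horizons can be used either by adding the one-step fallback or by verifying (11).

## References

[1] A. Sperilă, A. Iovine, S. Olaru and P. Panciatici. Network-Realised Model Predictive Control Part II: Distributed Constraint Management. arXiv:2502.13073.

[2] A. Sperilă, A. Iovine, S. Olaru and P. Panciatici. Network-Realised Model Predictive Control Part I: NRF-Enabled Closed-loop Decomposition. arXiv:2502.13042.

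[3] D. P. Bertsekas. Infinite time reachability of state-space regions by using feedback control. *IEEE Transactions on Automatic Control*, 17(5):604–613, 1972.

[4] F. Blanchini. Set invariance in control. *Automatica*, 35(11):1747–1767, 1999.

[5] L. Chisci, J. A. Rossiter and G. Zappa. Systems with persistent disturbances: predictive control with restricted constraints. *Automatica*, 37(7):1019–1028, 2001.

[6] E. C. Kerrigan and J. M. Maciejowski. Robust feasibility in model predictive control: necessary and sufficient conditions. *Proc. 40th IEEE Conference on Decision and Control*, 728–733, 2001.

[7] A. Parsi, M. Bartos, A. Srivastava, S. Gros and R. S. Smith. Once upon a time step: a closed-loop approach to robust MPC design. arXiv:2303.11021.

[8] R. Gondhalekar, J. Imura and K. Kashima. Controlled invariant feasibility: a general approach to enforcing strong feasibility in MPC applied to move-blocking. *Automatica*, 45(12):2869–2875, 2009.

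[9] J. Löfberg. Oops! I cannot do it again: testing for recursive feasibility in MPC. *Automatica*, 48(3):550–555, 2012.

[10] S. Steffen and M. Cannon. Robust multi-step model predictive control with guaranteed stability. arXiv:2606.25684.

## Appendix A: Summary of the Original Formulation

This appendix checks that Sections 2–4 cover the setting of [1]. It is not needed for Appendix B.

**a) Predictions.** Equation [1, (14)] writes the output of (3) as a forced response plus a free response. The free response of $y_i$ after $t$ steps is $\mathsf C_i\mathsf A^ts$, and the Markov parameters of the realisation [1, (15)] are the $G_{i\tau}$. Hence, in the problem solved at time $k$,

$$\tilde\theta_i[k+t]=M_{it}\tilde s[k],\qquad\tilde\theta_i[k+t]+\begin{bmatrix}C_{xi}\\C_{ui}\end{bmatrix}\xi_i[k+t]=\hat y_{it}.$$

Take $\mathcal P_{it}$ to be the set $\tilde{\mathcal P}_{it}$ of [1, (45b)]. The constraint $\xi_i[k+t]\in\Xi_{it}$ then reads $\hat y_{it}\in\mathcal P_{it}$. Apart from their unconstrained tails, the feasible points of [1, (8)] with $T_i=\rho_i$ are therefore the $\rho_i$-plans.

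**b) Admissible states.** Conditions [1, (31)–(32)] give (5). Take $\mathcal R$ to be the product of the sets $\mathcal D_{wi}$ of [1, (33)], with coordinates ordered as in $r$. Then (6) is [1, (34)], since the blocks of $K_{j\ell}$ belonging to non-neighbours vanish by [1, (13)]. For $n_\ell=1$ the recursion is void, as in the platoon example of [1]. The assumption on the initial state in [1] is thus A1), and its constraint conclusions are (10).

**c) Targets.** Each element of (7) has the form $\psi_i+\tilde\delta_i-\eta_i$, in the notation of [1, (17), (23), (25)]. The $\mathcal D_s$-terms give $\psi_i$, the $(-\mathcal V)$-term gives $-\eta_i$, and the remaining terms give $\tilde\delta_i$.

The components of these signals are enclosed in [1, (28), (35), (41)]. The enclosures are subtracted from each factor of $\mathcal Y_i$ in [1, (36)–(37), (42)–(43)]. Applying $(\mathcal Z\ominus\mathcal Z')\oplus\mathcal Z'\subseteq\mathcal Z$ twice in each factor gives the first inclusion in (8).

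**d) Enclosures.** Take $\Theta_{it}$ to be the set $\tilde\Theta_{it}$ of [1, (45a)]. It contains $M_{it}\tilde{\mathcal S}$ by [1, (38)–(40)], and the hypothesis [1, (46)] becomes (9).

## Appendix B: Proof of the Main Result

**Proof of Theorem 5.1**

*Point i).* Suppose that $s=s[k]\in\mathcal S$ and that each area applies the first move $v_i$ of a plan of any length. Then $v_i\in\mathcal U_{si}$ and $\hat y_{i1}\in\mathcal P_{i1}$ for all $i$. By (1) and (5), $u[k]\in\mathcal U$.

Substituting $s=\Pi_i\tilde s+(I-\Pi_i)\tilde s-\nu$ into (3), and using (7)–(8), gives

$$y_i[k+1]=\hat y_{i1}+\mathsf C_i\Big(\mathsf A\big((I-\Pi_i)\tilde s-\nu\big)+\mathsf Ed_s+\sum_{m\ne i}\mathsf B_mv_m\Big)\in\mathcal P_{i1}\oplus\mathcal E_{i1}\subseteq\mathcal Y_i.$$

The remaining coordinates of the state are the $w_{\ell j}$ with $j\ge2$. Since $s\in\mathcal S$ and $r[k]\in\mathcal R$, the three terms in (2) lie in the three summands of (6), so $w_{\ell j}[k+1]\in\mathcal W_{\ell j}$.

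Thus $s[k+1]\in\mathcal S$, and point i) follows by induction from A1). In particular, $\tilde s[k]\in\tilde{\mathcal S}$ at every instant that either scheme reaches.

*Point ii).* At any such instant, $M_{i1}\tilde s\in\Theta_{i1}$ by (8). By (9) with $t=1$, there is $v\in\mathcal U_{si}$ with $M_{i1}\tilde s+G_{i1}v\in\mathcal P_{i1}$. This $v$ is a $1$-plan, so the fallback scheme never halts. When all $\rho_i=1$, the two schemes coincide.

*Point iii).* By definition, area $i$ has a $\rho_i$-plan at $\tilde s$ exactly when $\overline M_i\tilde s$ lies in the right-hand side of (11). Since every measurement reached lies in $\tilde{\mathcal S}$, condition (11) rules out halting, and point i) gives (10). Conversely, every point of $\tilde{\mathcal S}$ is a possible measurement at $k_0$. If (11) fails, some initial state in $\mathcal S$ and some noise in $\mathcal V$ therefore make the scheme halt at $k_0$. ∎
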